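# An elementary proof of the error formulas in postselected quantum hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In postselected hypothesis testing a measurement may abstain, and errors are counted only among the runs in which it does not. Regula, Lami and Wilde used convex duality to express the optimal errors for two quantum states through the Hilbert projective metric in the asymmetric problem and the Thompson metric in the symmetric one. We prove these formulas directly from the definition of a positive operator. For their main theorem, the converse is a chain of three inequalities, and achievability uses two vectors on which operator inequalities fail. The argument needs no duality theorem, operator inverse or spectral decomposition. It covers all pairs of states in any dimension and yields both error exponents. In finite dimension we also recover the error formulas for channels and, using a separating hyperplane, those for compact convex composite hypotheses and for general probabilistic theories.

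## I. Introduction

### A. Background

Quantum hypothesis testing asks how reliably a measurement can tell a state $\rho$ from a state $\sigma$. With many copies, the decay of the error is governed by the relative entropy when one of the two errors is constrained [1, 2], and by the Chernoff divergence when they are averaged [3, 4]. A different problem arises when the measurement may return an inconclusive answer, as in unambiguous discrimination [5–7] and its extensions [8, 9].

Regula, Lami and Wilde [10] conditioned the errors on a conclusive answer and solved the resulting problem exactly. Their main result, Theorem 1 of [10], gives the optimal asymmetric error in terms of the Hilbert projective metric. The proof writes this metric as a conic program, imports the dual program from [11, Theorem 1], and matches the dual to the testing problem by a change of variables. A perturbation deals with vanishing denominators. When the metric is finite, an optimal measurement is also built from eigenvectors of $\rho^{-1/2}\sigma\rho^{-1/2}$. The symmetric formula is obtained from a second dual program and Slater's theorem.

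Gupta and Gupta later described the optimal measurements, treating the possible relations between the supports separately. Their work on the symmetric problem [12] includes another derivation of the optimal error, in terms of the spectrum of $\sigma^{-1/2}\rho\sigma^{-1/2}$. Their work on the asymmetric problem [13] quotes the optimal error from [10]. It shows that, for equal supports, each conclusive effect of an optimal measurement attains an extreme likelihood ratio.

Our proof optimises these two likelihood ratios separately from the start. The ideas behind it have clear precedents. Maximum-confidence measurements [9] are designed one effect at a time, with the scale of each effect left free. The Hilbert metric is classically described by two extremal ratios of positive functionals, which Reeb, Kastoryano and Wolf interpret as ratios of outcome probabilities [14, Eqs. (5)–(8)]. Our contribution is a short proof of the testing formulas from the definitions alone, in which unequal supports need no separate construction.

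### B. Setting

A *test* is a pair of operators $M_1,M_2\geq0$ with $M_1+M_2\leq\mathbb 1$. Outcome 1 is the guess $\rho$, outcome 2 is the guess $\sigma$, and the remaining outcome is inconclusive. The conditional errors of a test are

$$
\bar\alpha(M)=\frac{\operatorname{Tr}M_2\rho}{\operatorname{Tr}M_1\rho+\operatorname{Tr}M_2\rho},
\qquad
\bar\beta(M)=\frac{\operatorname{Tr}M_1\sigma}{\operatorname{Tr}M_1\sigma+\operatorname{Tr}M_2\sigma}.
$$

For $\varepsilon\in(0,1)$, call a test *feasible* if both denominators are positive and $\bar\alpha(M)\leq\varepsilon$. The asymmetric error $\bar\beta_\varepsilon(\rho,\sigma)$ is the infimum of $\bar\beta(M)$ over feasible tests. Throughout, we write

$$
\kappa=\frac{\varepsilon}{1-\varepsilon},
$$

so that the constraint $\bar\alpha(M)\leq\varepsilon$ reads $\operatorname{Tr}M_2\rho\leq\kappa\operatorname{Tr}M_1\rho$.

For priors $p\in(0,1)$ and $q=1-p$, the symmetric error is

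$$
\bar p_{\rm err}(\rho,\sigma\,|\,p,q)=\inf_M\frac{p\operatorname{Tr}M_2\rho+q\operatorname{Tr}M_1\sigma}{\operatorname{Tr}[(M_1+M_2)(p\rho+q\sigma)]},
$$

where $M$ ranges over tests with positive denominator.

Both answers depend on the states only through the numbers

$$
r=\inf\{\lambda\geq0:\rho\leq\lambda\sigma\},\qquad s=\inf\{\lambda\geq0:\sigma\leq\lambda\rho\}.
$$

Their logarithms are the max-relative entropies $D_{\max}(\rho\|\sigma)$ and $D_{\max}(\sigma\|\rho)$ [15]. Taking traces shows that $r,s\in[1,\infty]$. Each infimum is attained when finite, since the positive cone is closed. Put $\Omega(\rho\|\sigma)=rs$. The **Hilbert projective metric** and the **Thompson metric** are, respectively,

$$
D_\Omega(\rho\|\sigma)=\log(rs),\qquad D_\Xi(\rho\|\sigma)=\log\max\{r,s\}.
$$

Logarithms are to base 2, and $1/\infty=0$. In Sections II A, II B and III, the states are density operators on an arbitrary Hilbert space. Elsewhere the dimension is finite, as it is throughout [10].

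### C. Results

**Asymmetric hypothesis testing.** Section II proves the main theorem of [10]: for all states and all $\varepsilon\in(0,1)$,

$$
\bar\beta_\varepsilon(\rho,\sigma)=\left(1+\frac{\varepsilon}{1-\varepsilon}\,\Omega(\rho\|\sigma)\right)^{-1}.
$$

It follows that the error exponent is $D_\Omega(\rho\|\sigma)$.

We then prove the composite formula of [10] in finite dimension, allowing both hypotheses to be nonempty compact convex sets. For a sequence of alternatives, the exponent is obtained as a lower limit. It is a limit if the alternatives are closed under tensor products and their distances from $\rho^{\otimes n}$ are eventually finite. An example shows that this finiteness condition, which is absent from [10], cannot simply be dropped.

**Symmetric hypothesis testing.** Section III uses the same two vectors to evaluate $\bar p_{\rm err}$ for all nonzero priors, and obtains the exponent $D_\Xi(\rho\|\sigma)$.

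Section IV transfers both formulas to finite-dimensional channels. Section V treats finite-dimensional general probabilistic theories in which every effect is allowed.

## II. Asymmetric case

### A. One-shot discrimination error

**Theorem 1** ([10, Theorem 1]). *For all states $\rho,\sigma$ and all $\varepsilon\in(0,1)$,*

$$
\bar\beta_\varepsilon(\rho,\sigma)=\frac1{1+\kappa rs}.
$$

**Proof.** *Converse.* If $rs=\infty$, the lower bound is trivial. Otherwise $\sigma\leq s\rho$ and $\rho\leq r\sigma$, so every feasible test satisfies

$$
\operatorname{Tr}M_2\sigma\;\leq\;s\operatorname{Tr}M_2\rho\;\leq\;\kappa s\operatorname{Tr}M_1\rho\;\leq\;\kappa rs\operatorname{Tr}M_1\sigma. \tag{1}
$$

Hence $\bar\beta(M)\geq1/(1+\kappa rs)$.

*Achievability.* Let $0<a<r$ and $0<b<s$. Since $\rho\not\leq a\sigma$, some vector $u$ has $\langle u|\rho|u\rangle>a\langle u|\sigma|u\rangle\geq0$. Put $A=|u\rangle\langle u|/\langle u|\rho|u\rangle$, and obtain $B$ in the same way from $\sigma\not\leq b\rho$. Then $A,B\geq0$ and

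$$
\operatorname{Tr}A\rho=1,\quad\operatorname{Tr}A\sigma\leq\frac1a,\qquad
\operatorname{Tr}B\sigma=1,\quad\operatorname{Tr}B\rho\leq\frac1b. \tag{2}
$$

Take $M_1=cA$ and $M_2=c\kappa bB$, with $c>0$ small enough that $M_1+M_2\leq\mathbb 1$. By (2), both denominators are positive and

$$
\operatorname{Tr}M_2\rho\leq c\kappa=\kappa\operatorname{Tr}M_1\rho,\qquad
\operatorname{Tr}M_2\sigma=c\kappa b\geq\kappa ab\operatorname{Tr}M_1\sigma.
$$

So the test is feasible and $\bar\beta(M)\leq1/(1+\kappa ab)$. Let $a\uparrow r$ and $b\uparrow s$. $\square$

**Remark.** In finite dimension with $rs<\infty$, the two states have the same support. Maximising $\langle u|\rho|u\rangle/\langle u|\sigma|u\rangle$ and its reciprocal over unit vectors in that support gives (2) with $a=r$ and $b=s$. The test is then exactly optimal, and is of the rank-one type found in [10].

### B. Asymptotic error exponent

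Passing to many copies requires only the well-known additivity of $D_{\max}$, which also follows from (2).

**Lemma 2.** *Replacing $(\rho,\sigma)$ by $(\rho^{\otimes n},\sigma^{\otimes n})$ replaces $(r,s)$ by $(r^n,s^n)$.*

**Proof.** If $r<\infty$, write $r\sigma=\rho+\Delta$ with $\Delta\geq0$. Every term in the expansion of $(\rho+\Delta)^{\otimes n}$ is positive, so $\rho^{\otimes n}\leq r^n\sigma^{\otimes n}$. Conversely, if $\rho^{\otimes n}\leq\lambda\sigma^{\otimes n}$, taking the trace against $A^{\otimes n}$ gives $\lambda\geq a^n$ for every $0<a<r$. The argument for $s$ is the same. $\square$

**Corollary 3** ([10, Corollary 2]). *For all states $\rho,\sigma$ and all $\varepsilon\in(0,1)$,*

$$
\lim_{n\to\infty}-\frac1n\log\bar\beta_\varepsilon(\rho^{\otimes n},\sigma^{\otimes n})=D_\Omega(\rho\|\sigma).
$$

**Proof.** The reciprocal of the error is $1+\kappa(rs)^n$. Since $rs\geq1$, it lies between $\kappa(rs)^n$ and $(1+\kappa)(rs)^n$. $\square$

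### C. Composite postselected hypothesis testing

Let the null and alternative hypotheses be sets of states $\mathcal G$ and $\mathcal F$. Define $\bar\beta_\varepsilon(\mathcal G,\mathcal F)$ as the infimum of $\sup_{\sigma\in\mathcal F}\bar\beta(M)$ over tests that are feasible for every pair $(\rho,\sigma)\in\mathcal G\times\mathcal F$. The case of a single null state is [10, Theorem 5], and the reversed problem with a single alternative was studied by Shi [16].

One test must now serve all pairs, and we find it by separation. We use the standard fact that, in finite dimension, a nonempty compact convex set and a nonempty closed convex set disjoint from it are strongly separated by a linear functional [17, Corollary 11.4.2].

**Theorem 4.** *Let $\mathcal G,\mathcal F$ be nonempty compact convex sets of states in finite dimension. For all $\varepsilon\in(0,1)$,*

$$
\bar\beta_\varepsilon(\mathcal G,\mathcal F)=\frac1{1+\kappa\Omega_*},\qquad
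\Omega_*=\min_{\rho\in\mathcal G,\ \sigma\in\mathcal F}\Omega(\rho\|\sigma).
$$

**Proof.** For $0<k<\infty$, we have $\Omega(\rho\|\sigma)\leq k$ if and only if

$$
(1-t)\sigma\leq t\rho\leq k(1-t)\sigma\quad\text{for some }t\in[0,1]. \tag{3}
$$

Indeed, if $rs\leq k$, take $t=s/(1+s)$. Conversely, taking traces in (3) forces $0<t<1$, and then $s\leq t/(1-t)$ and $r\leq k(1-t)/t$. In particular, the sublevel sets of $\Omega$ in $\mathcal G\times\mathcal F$ are compact, so the minimum exists. Applying Theorem 1 to a minimising pair gives the converse.

For achievability, fix $0<k<\Omega_*$ and consider the set of pairs of Hermitian operators

$$
K=\big\{\,t(\rho,-\rho)+(1-t)(-k\sigma,\sigma)\;:\;t\in[0,1],\ \rho\in\mathcal G,\ \sigma\in\mathcal F\,\big\}.
$$

It is the convex hull of two compact convex sets, and so is compact and convex. By (3), it misses the closed cone $\{(X,Y):X\leq0,\ Y\leq0\}$. Separation gives a functional $\operatorname{Tr}AX+\operatorname{Tr}BY$ that is nonpositive on this cone and strictly positive on $K$. The first property means that $A,B\geq0$. The second, at $t=1$ and $t=0$, gives

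$$
\operatorname{Tr}B\rho<\operatorname{Tr}A\rho\quad(\rho\in\mathcal G),\qquad
\operatorname{Tr}B\sigma>k\operatorname{Tr}A\sigma\quad(\sigma\in\mathcal F).
$$

For small $c>0$, the test $(cA,c\kappa B)$ is therefore feasible for all pairs, and has $\bar\beta(M)\leq1/(1+\kappa k)$ for every $\sigma\in\mathcal F$. Let $k\uparrow\Omega_*$. $\square$

**Corollary 5.** *Let $\mathcal F_n$ be nonempty compact convex sets of states on $n$ copies of a finite-dimensional system, and put $f_n=\min_{\sigma_n\in\mathcal F_n}D_\Omega(\rho^{\otimes n}\|\sigma_n)$. For all $\varepsilon\in(0,1)$,*

$$
\liminf_{n\to\infty}-\frac1n\log\bar\beta_\varepsilon(\{\rho^{\otimes n}\},\mathcal F_n)=\liminf_{n\to\infty}\frac{f_n}n.
$$

*Both lower limits are limits if the family is closed under tensor products and $f_n<\infty$ for all large $n$.*

**Proof.** By Theorem 4, $-\log\bar\beta_\varepsilon$ lies between $f_n+\log\kappa$ and $f_n+\log(1+\kappa)$. This proves the equality.

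Inequalities between positive operators can be tensored, so closure under tensor products gives $f_{n+m}\leq f_n+f_m$. Fekete's argument [18] now applies. Suppose that $f_l<\infty$ for all $l\geq N$, and fix $m\geq N$. Writing $n=jm+l$ with $N\leq l<N+m$ gives $f_n\leq jf_m+f_l$, whence $\limsup_n f_n/n\leq f_m/m$. Take the lower limit in $m$. $\square$

**Remark.** Theorem 5 of [10] asserts that the limit exists without a finiteness condition, but some such condition is needed. Let $\rho=\mathbb 1/2$ on a qubit. Let $\mathcal F_n$ contain all states for even $n$, and all states that annihilate $|1\rangle^{\otimes n}$ for odd $n$. This family is closed under tensor products, yet $f_n$ alternates between $\infty$ and $0$.

## III. Symmetric case

### A. One-shot symmetric hypothesis testing error

The symmetric formula needs only one of the operators in (2) at a time. The corresponding success probability was computed earlier by Fiurášek and Ježek [8].

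**Theorem 6** ([10, Theorem 6]). *For all states $\rho,\sigma$ and all priors $p,q=1-p\in(0,1)$,*

$$
\bar p_{\rm err}(\rho,\sigma\,|\,p,q)=\frac1{1+\Xi},\qquad \Xi=\max\left\{\frac{pr}q,\frac{qs}p\right\}.
$$

**Proof.** For the converse we may assume $\Xi<\infty$. Then $p\rho\leq\Xi q\sigma$ and $q\sigma\leq\Xi p\rho$, so every test satisfies

$$
p\operatorname{Tr}M_1\rho+q\operatorname{Tr}M_2\sigma\leq\Xi\,(q\operatorname{Tr}M_1\sigma+p\operatorname{Tr}M_2\rho). \tag{4}
$$

Thus a correct guess is at most $\Xi$ times as likely as a wrong one, and the conditional error is at least $1/(1+\Xi)$.

For achievability, take $A,B$ from (2) and $c>0$ small. The tests $(cA,0)$ and $(0,cB)$ have conditional errors at most $1/(1+pa/q)$ and $1/(1+qb/p)$, respectively. Let $a\uparrow r$ and $b\uparrow s$. $\square$

### B. Symmetric hypothesis testing error exponent

**Corollary 7** ([10, Corollary 7]). *For all states $\rho,\sigma$ and all priors $p,q=1-p\in(0,1)$,*

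$$
\lim_{n\to\infty}-\frac1n\log\bar p_{\rm err}(\rho^{\otimes n},\sigma^{\otimes n}\,|\,p,q)=D_\Xi(\rho\|\sigma).
$$

**Proof.** By Lemma 2, the reciprocal of the error is $1+\max\{pr^n/q,\,qs^n/p\}$. With $\mu=\min\{p/q,q/p\}$, this lies between $\mu\max\{r,s\}^n$ and $(1+1/\mu)\max\{r,s\}^n$. $\square$

## IV. Quantum channel discrimination

Let $\mathcal M,\mathcal N$ be channels between finite-dimensional systems. Their Choi states $J_{\mathcal M},J_{\mathcal N}$ are obtained by applying them to one half of a maximally entangled state. By Choi's theorem, a linear map is completely positive exactly when its Choi operator is positive [19].

Following [10], an *$n$-use protocol* is an $n$-linear map $\Upsilon$ that sends every $n$-tuple of completely positive maps to a positive operator. This covers adaptive protocols and those without a definite causal order. It also covers *parallel* protocols, which apply the $n$ maps side by side to parts of a fixed input state. The errors are defined as in Section I B, with $\Upsilon(\mathcal M,\dots,\mathcal M)$ and $\Upsilon(\mathcal N,\dots,\mathcal N)$ in place of $\rho$ and $\sigma$, and are optimised over protocols as well as tests.

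**Theorem 8** ([10, Theorem 11]). *Let $r,s$ be the numbers associated with $(J_{\mathcal M},J_{\mathcal N})$, and let $\varepsilon,p\in(0,1)$. Over parallel protocols, and also over all $n$-use protocols, the optimal asymmetric and symmetric errors are*

$$
\frac1{1+\kappa(rs)^n}\qquad\text{and}\qquad\frac1{1+\max\{pr^n/q,\ qs^n/p\}}.
$$

*The corresponding exponents are $D_\Omega(J_{\mathcal M}\|J_{\mathcal N})$ and $D_\Xi(J_{\mathcal M}\|J_{\mathcal N})$.*

**Proof.** A parallel protocol prepares $J_{\mathcal M}^{\otimes n}$ or $J_{\mathcal N}^{\otimes n}$, so Theorems 1 and 6 and Lemma 2 give achievability.

For the converse we may assume $rs<\infty$. We use the multilinearity argument of Regula and Takagi [20], as does [10]. By Choi's theorem, $r\mathcal N=\mathcal M+\mathcal D$ with $\mathcal D$ completely positive. Expanding $\Upsilon(\mathcal M+\mathcal D,\dots,\mathcal M+\mathcal D)$ into its $2^n$ positive terms gives

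$$
\Upsilon(\mathcal M,\dots,\mathcal M)\leq r^n\,\Upsilon(\mathcal N,\dots,\mathcal N).
$$

The same holds with the channels exchanged and $s$ in place of $r$. The bounds (1) and (4) use only such a pair of operator inequalities, and do not require normalised states. They therefore apply with $r^n$ and $s^n$. The exponents follow as in Corollaries 3 and 7. $\square$

**Remark.** For a single use of $\mathcal M$ against a nonempty compact convex set $\mathcal F$ of channels, the optimal asymmetric error is $\big(1+\kappa\min_{\mathcal N\in\mathcal F}\Omega(J_{\mathcal M}\|J_{\mathcal N})\big)^{-1}$. Achievability is Theorem 4 applied to the Choi states, and the converse is Theorem 8 applied to a minimising channel.

## V. General probabilistic theories

Consider a finite-dimensional theory whose states form a compact convex set in a hyperplane $\{x:\langle U,x\rangle=1\}$. The states generate a closed cone $\mathcal C$, which defines the order. As in [10], every functional taking values in $[0,1]$ on states is an allowed effect. The cone $\mathcal C_n$ for $n$ copies is closed and lies between the minimal and maximal tensor products. That is, it contains all products of states, and products of elements of the dual cone $\mathcal C^*$ are nonnegative on it.

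Replace $\operatorname{Tr}MX$ by $\langle M,X\rangle$ and $\mathbb 1$ by $U$. Only the choice of the vector $u$ needs a different justification. If $a<r$, the point $a\sigma-\rho$ lies outside $\mathcal C$. Separation gives $W\in\mathcal C^*$ with $\langle W,\rho\rangle>a\langle W,\sigma\rangle\geq0$, and we set $A=W/\langle W,\rho\rangle$. The functional $B$ is obtained in the same way.

By compactness of the state space, any pair in $\mathcal C^*$ can be scaled down to a test. The two properties of $\mathcal C_n$ are exactly those used in the two halves of Lemma 2. In Theorem 4, the separating pair lies in $\mathcal C^*\times\mathcal C^*$.

All numbered results of Sections II and III therefore hold in these theories with the same proofs. For the last assertion of Corollary 5, which tensors inequalities between blocks of copies, we also assume that $\mathcal C_n\otimes\mathcal C_m\subseteq\mathcal C_{n+m}$.

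## VI. Discussion

The form of Theorem 1 is explained by an identity. When all four probabilities are nonzero,

$$
\frac{1-\bar\alpha}{\bar\alpha}\cdot\frac{1-\bar\beta}{\bar\beta}
=\frac{\operatorname{Tr}M_1\rho}{\operatorname{Tr}M_1\sigma}\cdot\frac{\operatorname{Tr}M_2\sigma}{\operatorname{Tr}M_2\rho}.
$$

The left side is known in medical statistics as the diagnostic odds ratio [21]. Each factor on the right involves a single effect and ignores its scale. In conventional testing, the condition $M_1+M_2=\mathbb 1$ ties the factors together. Once abstention is free, they can be pushed independently to $r$ and $s$, and the relative scale of the effects remains available to meet the constraint on $\bar\alpha$. This is why the product $rs$ appears, and why an asymmetric problem has an answer symmetric in $\rho$ and $\sigma$.

The same freedom marks the limit of the method. The constant $c$ may be very small, and we make no attempt to maximise the probability of a conclusive outcome. That question couples the two effects again, and is studied in [12, 13].

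## References

[1] F. Hiai and D. Petz, Commun. Math. Phys. **143**, 99 (1991).

[2] T. Ogawa and H. Nagaoka, IEEE Trans. Inf. Theory **46**, 2428 (2000).

[3] K. M. R. Audenaert *et al.*, Phys. Rev. Lett. **98**, 160501 (2007).

[4] M. Nussbaum and A. Szkoła, Ann. Stat. **37**, 1040 (2009).

[5] I. D. Ivanovic, Phys. Lett. A **123**, 257 (1987).

[6] D. Dieks, Phys. Lett. A **126**, 303 (1988).

[7] A. Peres, Phys. Lett. A **128**, 19 (1988).

[8] J. Fiurášek and M. Ježek, *Optimal discrimination of mixed quantum states involving inconclusive results*, Phys. Rev. A **67**, 012321 (2003).

[9] S. Croke, E. Andersson, S. M. Barnett, C. R. Gilson and J. Jeffers, *Maximum confidence quantum measurements*, Phys. Rev. Lett. **96**, 070401 (2006).

[10] B. Regula, L. Lami and M. M. Wilde, *Postselected quantum hypothesis testing*, IEEE Trans. Inf. Theory **70**, 3453 (2024); arXiv:2209.10550. Theorem numbers refer to the arXiv version.

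[11] B. Regula, *Tight constraints on probabilistic convertibility of quantum states*, Quantum **6**, 817 (2022).

[12] S. K. Gupta and A. K. Gupta, *Error-minimizing measurements in postselected one-shot symmetric quantum state discrimination and acceptance as a performance metric*, arXiv:2409.13379.

[13] S. K. Gupta and A. K. Gupta, *Error minimizing measurements and maximum acceptance in asymmetric postselected discrimination between two quantum states*, arXiv:2612.09628.

[14] D. Reeb, M. J. Kastoryano and M. M. Wolf, *Hilbert's projective metric in quantum information theory*, J. Math. Phys. **52**, 082201 (2011); arXiv:1102.5170.

[15] N. Datta, IEEE Trans. Inf. Theory **55**, 2816 (2009).

[16] X. Shi, *Probabilistic entanglement distillation: error exponents via postselected quantum hypothesis testing against separable states*, arXiv:2601.00383; *Conditional error exponents of probabilistic quantum resource distillation*, arXiv:2609.06688.

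[17] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, 1970).

[18] M. Fekete, Math. Z. **17**, 228 (1923).

[19] M.-D. Choi, Linear Algebra Appl. **10**, 285 (1975).

[20] B. Regula and R. Takagi, *Fundamental limitations on distillation of quantum channel resources*, Nat. Commun. **12**, 4411 (2021).

[21] A. S. Glas, J. G. Lijmer, M. H. Prins, G. J. Bonsel and P. M. M. Bossuyt, *The diagnostic odds ratio: a single indicator of test performance*, J. Clin. Epidemiol. **56**, 1129 (2003).
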